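# The Critical Gain of Feedback Optimization for Plants That Contract in Mean

Claude

*Autonomous unpublished manuscript*

**Abstract.** Carnevale, Bastianello, Schenato, Notarstefano, and Carli proved that feedback optimization converges on a random plant that contracts only in mean. For an identity steady-state map, their normalized controller gain is at most of order $\kappa^{-1}$ under strong convexity and $\kappa^{-2}$ under quadratic growth, where $\kappa$ is the condition number of the reduced cost. We determine how far this gain can be raised. For a fixed plant contraction factor $c_F$, and in the worst case over all dimensions and all smooth convex reduced costs with quadratic growth, the critical gain is of order $1/\sqrt{\ln\kappa}$. For affine steady-state maps it is asymptotic to $\frac{1-c_F}{c_F}\sqrt{2/\ln\kappa}$. At any fixed factor above this value, and for large $\kappa$, we construct a loop with a strongly convex cost that diverges exponentially with probability one. For convergence in mean, the order is already sharp for linear plants and quadratic costs.

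## I. Introduction

Feedback optimization steers a plant to an optimal steady state by evaluating a gradient step at the measured state. For a random plant, the closed loop reads

$$
u_{t+1}=u_t-\delta\gamma\,\nabla z_{\rm ss}(u_t)\nabla\ell(z_t),\qquad
z_{t+1}=f(z_t,u_t,r_t). \tag{1}
$$

Here $u_t\in\mathbb R^n$ is the slow input, $z_t\in\mathbb R^m$ is the fast plant state, and the $r_t$ are i.i.d. The map $z_{\rm ss}$ gives the steady state, $\ell$ is the cost, $\gamma>0$ is a step size, and $\delta>0$ is the timescale parameter. Tuning (1) means deciding how large the gain $\delta\gamma$ may be.

For deterministic plants in continuous time, the bounds of [2], [3] depend on the decay of the plant and on Lipschitz constants, but not on the conditioning of the cost. Contraction theory gives further bounds [4], and enough strong convexity can remove the need for timescale separation [5]. For random errors and static plants, tracking estimates are given in [6], [7].

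Carnevale et al. [1, Prop. 2] treat dynamic random plants under a weak hypothesis: the *expected distance* to the steady state contracts by a factor $c_F$. Their admissible gain decreases polynomially with the condition number $\kappa$ of the reduced cost $\ell\circ z_{\rm ss}$. In view of [2], [3], one might expect this dependence to be an artifact of the proof. We show that most of it is, and we identify the part that is not.

Our results hold under the hypotheses of [1, Prop. 2], with $c_F$ fixed and the gain normalized by the Lipschitz constants. First, a gain of order $1/\sqrt{\ln\kappa}$ guarantees linear convergence in mean. Second, this order cannot be improved, even for linear plants and quadratic costs. Third, a nonlinear example diverges almost surely, and it matches the leading constant of our sufficient condition for affine steady-state maps. Both examples have dimension of order $\ln\kappa$. For non-affine steady-state maps, we determine the leading constant only within a factor $1/c_F$.

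Apart from [1], the closest work is that of Gupta, Balakrishnan, and Ramdas [8] on the length of unperturbed gradient trajectories. They obtain the worst-case order $\sqrt{\ln\kappa}$ for quadratics in high dimension and the upper bound $O(\sqrt\kappa)$ for strongly convex functions. Our examples borrow their device of coordinates that converge one after another. Our estimate for perturbed trajectories is an $L^1$ counterpart of the $L^2$ regularity theorem of Brézis [9]. Uniform $L^1$ estimates are known to fail already for linear evolutions in Hilbert space [10]. These works involve no plant. The main task here is to make a contractive plant turn long trajectories into growth that persists on every scale and on almost every sample path.

Section II fixes the setting. Section III gives the sufficient condition, and Sections IV and V give the examples. Section VI deduces the critical gain, and Section VII concludes. Proofs are collected in the Appendix.

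*Notation.* We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_1$ for the $1$-norm. Vector inequalities are componentwise. The all-ones vector is $\mathbf 1$, and $a:=\mathbf 1/\sqrt n$. The symbol $\nabla z_{\rm ss}$ denotes the transposed Jacobian.

## II. Technical Assumptions and Problem Formulation

The following two assumptions cover both cases of [1, Prop. 2], because strong convexity implies quadratic growth.

**Assumption 1 (Cost and steady-state map).** The gradient $\nabla\ell$ is $L_\ell$-Lipschitz, and $z_{\rm ss}$ is differentiable and $L_{\rm FIX}$-Lipschitz. The reduced cost $\varphi:=\ell\circ z_{\rm ss}$ is convex, has an $L$-Lipschitz gradient, and attains its minimum. For some $s\in(0,L]$ and all $u$,

$$\varphi(u)-\min\varphi\ge \tfrac s2\,d(u)^2,$$

where $d(u)$ is the distance from $u$ to the set of minimizers. □

**Assumption 2 (Contraction in mean).** The map $f$ is measurable and $f(z_{\rm ss}(u),u,r)=z_{\rm ss}(u)$ for all $u,r$. For some $c_F\in(0,1)$ and all $z,u$,

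$$\mathbb E\|f(z,u,r_t)-z_{\rm ss}(u)\|\le c_F\|z-z_{\rm ss}(u)\|.\quad\square$$

We define the condition number and the *normalized gain* by

$$\kappa:=L/s,\qquad g:=\delta\gamma\max\{L,\;L_{\rm FIX}^2L_\ell\}.$$

Let $e_t:=\|z_t-z_{\rm ss}(u_t)\|$. We say that (1) *converges linearly in mean* if there are $C>0$ and $\rho\in(0,1)$ such that

$$\mathbb E[d(u_t)+e_t]\le C\rho^t\,(d(u_0)+e_0) \tag{2}$$

for all $t$ and all initial conditions. Up to equivalence of norms, this is the conclusion of [1, Prop. 2]. Summing over $t$ shows that it implies $d(u_t)+e_t\to0$ almost surely.

The *critical gain* $g^\star(\kappa,c_F)$ is the infimum of $g$ over all loops that satisfy Assumptions 1 and 2 with $L/s\le\kappa$ and fail to converge linearly in mean. All dimensions $n,m$ are allowed. Restricting to affine $z_{\rm ss}$ defines $g^\star_{\rm aff}(\kappa,c_F)\ge g^\star(\kappa,c_F)$.

For comparison, suppose that $L=L_{\rm FIX}^2L_\ell$, as is natural when $z_{\rm ss}(u)=u$. Then [1, Prop. 2] requires $g<(1-c_F)c_S/(c_S+\gamma L)$. Its contraction margin $c_S$ is at most $2\gamma s$ under strong convexity and at most $\gamma s^2/(2L)$ under quadratic growth. The gains it certifies therefore satisfy, respectively,

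$$g<\frac{2(1-c_F)}{\kappa}\qquad\text{and}\qquad g<\frac{1-c_F}{2\kappa^2}. \tag{3}$$

## III. Convergence: A Sufficient Gain

Each movement of the input creates a plant error, and each plant error perturbs the gradient step. Assumption 2 controls only first moments, so we compare the total movement with the total perturbation. Set

$$A_\kappa:=\sqrt{\tfrac12\ln\kappa}+5.$$

**Lemma 1 (Length of a perturbed gradient curve).** Let Assumption 1 hold and let $G:=\delta\gamma\nabla\varphi$. Every Lipschitz curve $x:[0,T]\to\mathbb R^n$ satisfies

$$\int_0^T\|\dot x\|\,dt\le A_\kappa\Big(d(x(0))+\int_0^T\|\dot x+G(x)\|\,dt\Big).\quad\square$$

Appendix A proves the lemma. Applying it to the interpolated inputs gives our first result.

**Theorem 1 (Sufficient gain).** Let Assumptions 1 and 2 hold. Put $\vartheta:=c_F$ if $z_{\rm ss}$ is affine, and $\vartheta:=1$ otherwise. If

$$q:=\frac{g\,(\vartheta+4\sqrt g)\,A_\kappa}{1-c_F}<1, \tag{4}$$

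then (1) converges linearly in mean, with

$$\rho=1-\frac{(1-c_F)^2(1-q)\,\delta\gamma s}{45A_\kappa}.\quad\square$$

The proof is in Appendix B.

**Remark 1 (Size of the improvement).** For $c_F=0.9$ and $\kappa=10^4$, condition (4) admits $g=9\cdot10^{-3}$, while the larger bound in (3) is $2\cdot10^{-5}$. In the setting of (3), with $c_F$ fixed, the choice $q=1/2$ gives $1-\rho$ of order $1/(\kappa\ln\kappa)$. The comparison matrix in [1] certifies at most $1-\rho\le\delta c_S=O(\kappa^{-2})$. For small $\kappa$, the bound of [1] can be the better one.

## IV. Divergence: Linear-Quadratic Case

No positive gain is safe for all condition numbers, even if the plant is linear.

**Theorem 2 (Divergence in mean).** For every $c_F\in(0,1)$ and $g>0$, there is a loop (1) with normalized gain $g$ and the following properties.

1. The plant is linear with i.i.d. coefficients, $z_{\rm ss}$ is linear, $\ell$ is quadratic, and $\varphi$ is strongly convex with minimizer $0$.
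2. Assumptions 1 and 2 hold, and $\sqrt{\ln\kappa}\le 6/(c_Fg)$.
3. From every nonzero initial condition, $\mathbb E\|(u_t,z_t)\|$ grows exponentially. □

Appendix C contains the construction. Its growth estimate comes from rare events, so it leaves open whether typical trajectories converge. In addition, only $\varphi$ is convex there, while $\ell$ is not. The next example removes both limitations and attains the best constant.

## V. Divergence: Almost Sure Case

**Theorem 3 (Almost sure divergence).** Let $c_F\in(0,1)$ and $\omega>\sqrt2\,(1-c_F)/c_F$. For every sufficiently small $g>0$, there is a loop (1) with $m=n=O(g^{-2})$, $z_{\rm ss}(u)=u$, and $\delta\gamma=g$ that has the following properties.

1. The cost $\ell$ is separable and $s$-strongly convex, with a $1$-Lipschitz gradient and minimizer $0$. Its condition number $\kappa=1/s$ satisfies $\sqrt{\ln\kappa}\le\omega/g$.
2. Assumption 2 holds. Moreover, for all $z,z',u$,
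$$\mathbb E\|f(z,u,r_t)-f(z',u,r_t)\|\le c_F\|z-z'\|.$$
3. From every initial condition $u_0=z_0\ge0$ with $u_0\ne0$,
$$\liminf_{t\to\infty}\frac1t\ln\|u_t\|>0\quad\text{almost surely.}\quad\square$$

We describe the loop here and prove the theorem in Appendix E.

### A. The Cost

Fix $b>1$ and $n\ge2$ with $B:=b^n\ge4$. For each $k\in\mathbb Z$, assign the *ramp* $[b^k,2b^k]$ and the *plateau* $[2b^k,b^{k+n}]$ to the coordinate $i\equiv k\pmod n$. The ramps and plateaus of each coordinate tile $(0,\infty)$.

For $y\ge0$, let $R_i(y)$ be the length of the part of $[0,y]$ covered by the ramps of coordinate $i$. On its plateau $k$ we have $R_i=b^kB/(B-1)$. The ratio $R_i(y)/y$ increases on ramps and decreases on plateaus, so

$$y/B\le R_i(y)\le 2y/3. \tag{5}$$

Set $s:=1/(n^2B)$ and $\ell(z):=\sum_i\ell_i(z_i)$, where $\ell_i(0)=0$ and

$$\ell_i'(y):=\begin{cases}R_i(y)/n+sy,&y\ge0,\\ y,&y\le0.\end{cases}$$

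All slopes of $\ell_i'$ lie in $[s,1]$. Hence $\ell$ is $s$-strongly convex with a $1$-Lipschitz gradient. By (5),

$$nsy\le\ell_i'(y)\le y/n\qquad\text{for }y\ge0. \tag{6}$$

On plateaus, different coordinates descend at speeds nearly proportional to *different* powers of $b$, whatever the size of the state. To exploit this, we measure $u\ge0$ by the total plateau length below it:

$$V(u):=\sum_i\big(u_i-R_i(u_i)\big).$$

This function is $1$-Lipschitz for $\|\cdot\|_1$, and $\|u\|_1/3\le V(u)\le\|u\|_1$. Let $\beta_0:=\sqrt{(b+1)/(b-1)}$.

**Lemma 2 (Descent and translation).** Let $u\ge0$ and $g\in(0,1]$.

(i) If $z\ge0$, $v=-g\nabla\ell(z)$, and $u+v\ge0$, then
$$V(u)-V(u+v)\le\beta_0\|v\|+\frac{\beta_0+1}{\sqrt n}\big(2\|v\|+\|z-u\|\big).$$

(ii) If $\tau>0$, then
$$V(u+\tau\mathbf 1)-V(u)\ge\tau\Big(n-1-\frac b{b-1}-\log_b\Big(1+\frac{\|u\|_1}\tau\Big)\Big).\quad\square$$

The proof is in Appendix D. Thus descent consumes at most about $\beta_0$ units of $V$ per unit of distance. A translation along $\mathbf 1$ that is not too short restores about $\sqrt n$ units per unit of distance.

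### B. The Plant

Fix $\theta>0$, put $J(u):=\theta\|u\|_1$, and let $r_t$ be uniform on $[0,1]$. Define

$$f(z,u,r):=\begin{cases}u-J(u)\,a,&\text{if } rJ(u)<c_F\|z-u\|,\\ u,&\text{otherwise.}\end{cases} \tag{7}$$

We call the first alternative a *jump*. After a jump, the controller approximately translates the input along $\mathbf 1$. The subsequent descent creates the plant errors that trigger further jumps. Each jump is a small fixed fraction of $\|u\|_1$. As in Kelly's proportional betting [11], this converts a gain in expectation into almost sure growth.

## VI. The Critical Gain

**Corollary 1 (Critical gain).** For every fixed $c_F\in(0,1)$,

$$\lim_{\kappa\to\infty}g^\star_{\rm aff}(\kappa,c_F)\sqrt{\ln\kappa}=\sqrt2\,\frac{1-c_F}{c_F},$$

and, as $\kappa\to\infty$,

$$\sqrt2\,(1-c_F)-o(1)\le g^\star(\kappa,c_F)\sqrt{\ln\kappa}\le\sqrt2\,\frac{1-c_F}{c_F}+o(1).$$

Both statements remain true if $\varphi$ is required to be $s$-strongly convex. They also remain true if the critical gains are defined through almost sure convergence from all initial conditions.

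*Proof.* Fix $\omega<\sqrt2(1-c_F)/\vartheta$. For large $\kappa$, condition (4) holds for all $g\le\omega/\sqrt{\ln\kappa}$. Theorem 1 then gives both kinds of convergence, which proves the lower bounds.

Next fix $\omega>\sqrt2(1-c_F)/c_F$ and apply Theorem 3 with $g=\omega/\sqrt{\ln\kappa}$. The resulting loop has a linear steady-state map, a strongly convex cost, and condition number at most $\kappa$. It converges in neither sense, which proves the upper bounds. ∎

The dependence on $\kappa$ disappears if second moments contract. We record this for contrast. It is a discrete-time version of the energy argument in [2], [3].

**Proposition 1 (Contraction in mean square).** Let Assumptions 1 and 2 hold, and suppose that

$$\mathbb E\|f(z,u,r_t)-z_{\rm ss}(u)\|^2\le c_F^2\|z-z_{\rm ss}(u)\|^2$$

for all $z,u$. If $g<2(1-c_F)/(3-c_F)$, then (1) converges linearly in mean. □

See Appendix F for the proof. The proposition covers deterministic plants. With $\sqrt{c_F}$ in place of $c_F$, it also covers the Bernoulli plants simulated in [1].

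**Remark 2 (Unbiased noise causes the divergence).** The expectation of (7) is the deterministic contraction

$$z\mapsto u-\min\{J(u),\,c_F\|z-u\|\}\,a.$$

Plant (7) rounds the coefficient of $a$, without bias, to $0$ or $J(u)$. For small $g$, Proposition 1 shows that the loop of Theorem 3 converges linearly once this rounding is removed.

## VII. Conclusions

For plants that contract in mean, the polynomial gain restriction of [1] can be relaxed to order $1/\sqrt{\ln\kappa}$, and in the worst case over dimensions it can be relaxed no further. For affine steady-state maps, we found the leading constant and showed that it is the same for convergence in mean and for almost sure convergence. For non-affine maps, the exact constant remains open within the interval given in Corollary 1.

## Appendix

Throughout, $h:=\delta\gamma$ and $G:=h\nabla\varphi$. Convexity and quadratic growth give $\frac s2d(u)^2\le\|\nabla\varphi(u)\|\,d(u)$. Therefore

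$$\tfrac{hs}2\,d(u)\le\|G(u)\|\le hL\,d(u)\le g\,d(u). \tag{8}$$

### A. Proof of Lemma 1

Write $w:=\dot x+G(x)$ and $\lambda:=hL$. Let $x_\star$ be the minimizer nearest to $x(0)$, and put

$$D:=\|x(0)-x_\star\|+\int_0^T\|w\|\,dt.$$

*Step 1: a bound that depends on the horizon.* We claim that

$$\int_0^T\|G(x)\|\,dt\le\alpha(T)D,\qquad \alpha(T):=1+\tfrac12\sqrt{\ln(1+\lambda^2T^2)}. \tag{9}$$

This step uses only that $G$ is a $\lambda$-Lipschitz gradient of a convex function and that $G(x_\star)=0$. Mollifying $G$ and subtracting the resulting value at $x_\star$ preserves these properties and approximates $G$ uniformly. We may therefore assume that $G$ is smooth.

By monotonicity of $G$, we have $\frac d{dt}\|x-x_\star\|\le\|w\|$ almost everywhere. The curve thus stays in the ball $\mathcal B$ of radius $D$ about $x_\star$, where $\|G\|\le\lambda D$. The case $D=0$ is trivial, so let $\eta:=D/T>0$.

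Let $\Phi_\tau$ be the flow of $-G$, and define

$$\psi(p):=\sqrt{\|p\|^2+\eta^2},\qquad Q(t,y):=\int_0^{T-t}\psi\big(G(\Phi_\tau y)\big)\,d\tau.$$

Fix $y\in\mathcal B$ and a unit vector $\xi_0$. Put $p(\tau):=G(\Phi_\tau y)$, and let $\xi(\tau)$ be the derivative of $\Phi_\tau$ at $y$ in the direction $\xi_0$. Then $\dot p=-Hp$ and $\dot\xi=-H\xi$, where $H(\tau)$ is the symmetric positive semidefinite Jacobian of $G$ at $\Phi_\tau y$. Hence

$$
\begin{aligned}
\langle\nabla_yQ,\xi_0\rangle^2
&=\Big(\int_0^{T-t}\frac{p^\top H\xi}{\psi(p)}\,d\tau\Big)^2\\
&\overset{(a)}\le\int_0^{T-t}\frac{p^\top Hp}{\psi(p)^2}\,d\tau\int_0^{T-t}\xi^\top H\xi\,d\tau\\
&\overset{(b)}\le\frac14\ln\Big(1+\frac{\|G(y)\|^2}{\eta^2}\Big).
\end{aligned}
$$

Step (a) is the Cauchy–Schwarz inequality. Step (b) holds because the two integrands are the derivatives of $-\ln\psi(p)$ and $-\frac12\|\xi\|^2$. It follows that $\|\nabla_yQ\|\le\alpha(T)-1$ on $\mathcal B$.

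The semigroup property gives $\partial_tQ-\langle\nabla_yQ,G\rangle=-\psi(G)$, so

$$\tfrac d{dt}Q(t,x(t))=-\psi(G(x))+\langle\nabla_yQ,w\rangle.$$

We integrate, using $Q(T,\cdot)=0$ and $Q(0,x_\star)=T\eta=D$:

$$\int_0^T\psi(G(x))\,dt\le Q(0,x(0))+(\alpha(T)-1)\int_0^T\|w\|\,dt\le D+(\alpha(T)-1)D.$$

This proves (9).

*Step 2: removing the horizon.* Let $k:=\sqrt{\frac12\ln\kappa}$, and define $S$ by $hsS=2(k+3)(k+4)$. Since $\lambda=\kappa hs$,

$$(\alpha(S)-1)^2\le k^2+\tfrac12\ln(1+hsS)\le k^2+\ln\big(\sqrt2(k+4)\big)\le(k+2)^2.$$

Thus $\alpha(S)\le k+3$.

For $\tau\in(0,S)$, cut $[0,T]$ at the points $\tau+jS<T$, $j\ge0$. Applying (9) to each piece gives

$$\int_0^T\|G(x)\|\,dt\le(k+3)\Big(D+\sum_jd\big(x(\tau+jS)\big)\Big).$$

The average of the last sum over $\tau$ is $\frac1S\int_0^Td(x)\,dt$. By (8), we obtain

$$\int_0^T\|G(x)\|\,dt\le(k+3)D+\frac1{k+4}\int_0^T\|G(x)\|\,dt.$$

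Hence $\int_0^T\|G(x)\|\,dt\le(k+4)D$. The lemma follows from $\|\dot x\|\le\|G(x)\|+\|w\|$. ∎

### B. Proof of Theorem 1

Condition (4) implies $g<1$. Define

$$v_t:=u_{t+1}-u_t,\qquad G_t:=G(u_t),\qquad w_t:=v_t+G_t,$$

$$\varepsilon_t:=hL_{\rm FIX}L_\ell\,e_t,\qquad \bar\varepsilon_{t+1}:=hL_{\rm FIX}L_\ell\|z_{t+1}-z_{\rm ss}(u_t)\|,\qquad N_t:=d(u_t)+\varepsilon_t.$$

Assumptions 1 and 2 give

$$\|w_t\|\le\varepsilon_t,\qquad\varepsilon_{t+1}\le\bar\varepsilon_{t+1}+g\|v_t\|,\qquad\mathbb E\bar\varepsilon_{t+1}\le c_F\mathbb E\varepsilon_t. \tag{10}$$

By (8), (10), and induction, all these variables are integrable. Fix an integer $T\ge1$. Unless stated otherwise, sums run over $0\le t<T$.

*Step 1: the interpolation error.* Let

$$D_t:=\max_{0\le\tau\le1}\|G(u_t+\tau v_t)-G_t\|,\qquad c_t:=\Big\langle G_{t+1}-G_t,\frac{v_t}{\|v_t\|}\Big\rangle,$$

with $c_t:=0$ if $v_t=0$. A $g$-Lipschitz gradient of a convex function satisfies

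$$\|G(x)-G(y)\|^2\le g\langle G(x)-G(y),x-y\rangle$$

by the Baillon–Haddad theorem [12]. Together with monotonicity, this gives $D_t^2\le gc_t\|v_t\|$. Consequently,

$$D_t\le\frac{c_t}{4\sqrt g}+g^{3/2}\|v_t\|. \tag{11}$$

Choose a unit vector $p$ with $G_{t+1}=\|G_{t+1}\|p$. Then

$$
\begin{aligned}
c_t&\overset{(a)}\le\|G_t\|-\|G_{t+1}\|+g\,\big\|v_t+\|v_t\|p\big\|\\
&\overset{(b)}\le\|G_t\|-\|G_{t+1}\|+2g\|v_t+G_{t+1}\|\\
&\le\|G_t\|-\|G_{t+1}\|+2g\big(\|w_t\|+g\|v_t\|\big).
\end{aligned}
$$

For (a), add and subtract $p$ in the inner product defining $c_t$, and use $\|G_{t+1}-G_t\|\le g\|v_t\|$. For (b), use $\big|\|v_t\|-\|G_{t+1}\|\big|\le\|v_t+G_{t+1}\|$. Summing (11) and using (8), we get

$$\sum D_t\le\sqrt g\,\Big(\tfrac14d(u_0)+\tfrac12\sum\|w_t\|+\tfrac32g\sum\|v_t\|\Big). \tag{12}$$

*Step 2: closing the loop.* Put

$$S_v:=\sum\mathbb E\|v_t\|,\qquad S_D:=\sum\mathbb ED_t,\qquad Y:=\frac{\varepsilon_0+gS_v}{1-c_F}.$$

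By (10) and (12),

$$\sum\mathbb E\|w_t\|\le\sum\mathbb E\varepsilon_t\le Y,\qquad S_D\le\sqrt g\,\big(\tfrac14d(u_0)+2Y\big).$$

If $z_{\rm ss}$ is affine, then $\nabla z_{\rm ss}$ is constant and $\|v_t+G_{t-1}\|\le\bar\varepsilon_t$ for $t\ge1$. In that case $\|w_t\|\le\bar\varepsilon_t+D_{t-1}$. So, whether or not $z_{\rm ss}$ is affine,

$$\sum\mathbb E\|w_t\|\le\varepsilon_0+\vartheta Y+S_D.$$

On each sample path, apply Lemma 1 to the piecewise linear curve $x(t+\tau)=u_t+\tau v_t$. On $(t,t+1)$ we have $\|\dot x+G(x)\|\le\|w_t\|+D_t$. Taking expectations gives

$$
\begin{aligned}
S_v&\le A_\kappa\big(N_0+\vartheta Y+2S_D\big)\\
&\le A_\kappa\big(2N_0+(\vartheta+4\sqrt g)Y\big)\le\frac{7A_\kappa}{1-c_F}N_0+qS_v.
\end{aligned}
$$

Since $q<1$, this bounds $S_v$ uniformly in $T$. By (8), $d(u_t)\le\frac2{hs}(\|v_t\|+\varepsilon_t)$. Using also $hs\le1$, we find

$$\sum\mathbb EN_t\le\frac3{hs}(S_v+Y)\le KN_0,\qquad K:=\frac{45A_\kappa}{(1-c_F)^2(1-q)hs}.$$

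*Step 3: from summability to a rate.* We use the standard argument associated with Datko [13]. Regard $\Psi:=\sum_{t\ge0}\mathbb EN_t$ as a function of the initial state. Then $N_0\le\Psi(u_0,z_0)\le KN_0$. By the Markov property,

$$\mathbb E\Psi(u_1,z_1)=\Psi(u_0,z_0)-N_0\le(1-1/K)\Psi(u_0,z_0).$$

Iterating gives $\mathbb EN_t\le K(1-1/K)^tN_0$, which implies (2) with the stated $\rho$. ∎

### C. Proof of Theorem 2

Let $n:=\lfloor16/(c_Fg)^2\rfloor+1$ and $\mu_i:=8^{-i-j}$, where the integer $j\ge0$ is chosen so that $\mu_1\le g/2$. Put $Q:=g^{-1}\operatorname{diag}(\mu_1,\dots,\mu_n)$. For $z=(y,\zeta)\in\mathbb R^n\times\mathbb R$, define

$$\ell(y,\zeta):=\tfrac12y^\top Qy-\tfrac12\zeta\,a^\top y,\qquad f(z,u,r):=\Big(u,\ \frac{c_F}p\,\chi\,\xi^\top(y-u)\Big).$$

Here $r=(\chi,\xi)$, where $\chi$ is Bernoulli with a parameter $p$ to be chosen, and $\xi\sim\mathcal N(0,\frac\pi2I_n)$ is independent of $\chi$.

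Since $\mathbb E|\xi^\top x|=\|x\|$, Assumption 2 holds with $z_{\rm ss}(u)=(u,0)$. Assumption 1 holds with $L_{\rm FIX}=L_\ell=1$, $L=\mu_1/g\le1/2$, and $\kappa=8^{n-1}$. Thus $\ln\kappa\le36/(c_Fg)^2$, and $h=g$ gives normalized gain $g$.

For $X=(u,y,\zeta)$, the closed loop is

$$X_+=MX+\frac{c_F}p\,\chi\,(\xi^\top PX)\,X_\circ,$$

where

$$MX:=\big(u-gQy+\tfrac g2\zeta a,\ u,\ 0\big),\qquad PX:=y-u,\qquad X_\circ:=(0,0,1).$$

The eigenvalues of $M$ are $0$ and the roots of $\lambda^2-\lambda+\mu_i$. They all lie in $[0,1)$.

The input component of $M^{t+1}X_\circ$ is $\frac g{2\sqrt n}x_t$, where

$$x_0=x_1=\mathbf 1,\qquad x_{t+1,i}=x_{t,i}-\mu_ix_{t-1,i}.$$

Since $\mu_i\le1/8$, induction gives $x_{t,i}\ge x_{t+1,i}\ge x_{t,i}/2>0$. It follows that

$$1-\mu_it\le x_{t,i}\le e^{-\mu_i(t-1)}.$$

Coordinate $i$ therefore drops by at least $1/2$ between the integer times $1/(4\mu_i)$ and $2/\mu_i$. These $n$ time intervals have disjoint interiors, so

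$$\sum_{t\ge0}\|PM^tX_\circ\|\ge\frac g{2\sqrt n}\sum_{t\ge1}\|x_t-x_{t-1}\|\ge\frac{g\sqrt n}4>\frac1{c_F}.$$

Choose $\lambda>1$ so close to $1$ that $\Pi(X):=\sum_{t\ge0}\lambda^{-t}\|PM^tX\|$ satisfies $c_F\Pi(X_\circ)\ge\lambda$. The seminorm $\Pi$ is a norm. Indeed, if $\Pi(X)=0$, then the input component of $M^tX$ is constant and tends to zero, which forces $u=y=0$ and $\zeta=0$.

We apply the triangle inequality on the event $\chi=1$ and then use $\Pi(MX)+\lambda\|PX\|=\lambda\Pi(X)$:

$$\mathbb E\Pi(X_+)\ge(1-2p)\Pi(MX)+c_F\|PX\|\,\Pi(X_\circ)\ge(1-2p)\lambda\,\Pi(X).$$

Choosing $p>0$ with $(1-2p)\lambda>1$ completes the proof. ∎

### D. Proof of Lemma 2

(i) Note that $v\le0$. Let $I$ be the set of coordinates $i$ for which $[u_i+v_i,u_i]$ meets a plateau of coordinate $i$. The other summands of $V$ do not change, so

$$V(u)-V(u+v)\le\sum_{i\in I}|v_i|.$$

For $i\in I$, choose a point $y_i$ of that interval lying on a plateau, with index $k_i$, and put $\bar v_i:=gR_i(y_i)/n$. These numbers equal a common constant times $b^{k_i}$. The $k_i$ are distinct because their residues modulo $n$ are. Hence

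$$\Big(\sum_{i\in I}\bar v_i\Big)^2=\sum_{i\in I}\bar v_i\Big(\bar v_i+2\sum_{j\in I:\,k_j<k_i}\bar v_j\Big)\le\Big(1+\frac2{b-1}\Big)\sum_{i\in I}\bar v_i^2=\beta_0^2\|\bar v\|^2.$$

Since $R_i$ is $1$-Lipschitz, (6) gives

$$\big||v_i|-\bar v_i\big|\le gsz_i+\frac gn|z_i-y_i|\le\frac{2|v_i|+|z_i-u_i|}n.$$

The sum of these errors is at most $\Delta:=(2\|v\|+\|z-u\|)/\sqrt n$. Therefore

$$\sum_{i\in I}|v_i|\le\beta_0\|\bar v\|+\Delta\le\beta_0\|v\|+(\beta_0+1)\Delta.$$

(ii) The increment of $V$ equals $n\tau$ minus the total ramp length crossed. Ramp $k$ belongs to a single coordinate and contributes at most $\min\{b^k,\tau\}$. It contributes nothing if $b^k>\|u\|_1+\tau$.

The ramps with $b^k\le\tau$ contribute at most $\tau b/(b-1)$ in total. At most $1+\log_b(1+\|u\|_1/\tau)$ other ramps contribute, each by at most $\tau$. ∎

### E. Proof of Theorem 3

*Step 1: parameters.* As $b\downarrow1$, we have $\beta_0^2\ln b\to2$. We can therefore fix $b>1$ and $\Gamma$ such that

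$$\Gamma>\beta_0\,\frac{1-c_F}{c_F},\qquad\Gamma^2\ln b<\omega^2.$$

Next fix $\beta_1,\beta_2,\beta_3$, and then $\theta>0$, such that

$$\beta_0<\beta_1<\beta_2,\qquad\frac{\beta_2}{c_F}<\beta_3<\Gamma+\beta_2,\qquad\beta_2(1+4\theta\beta_3)\le c_F\beta_3. \tag{13}$$

Take $n:=\lceil\Gamma^2/g^2\rceil$, and use the cost and plant of Section V. Below, $o(\cdot)$ and $O(\cdot)$ refer to $g\to0$ with these constants fixed. They are uniform in the state.

We have $g\sqrt n\to\Gamma$ and

$$g^2\ln\kappa=g^2(n\ln b+2\ln n)\to\Gamma^2\ln b<\omega^2.$$

This gives property 1.

For $u\ne0$, the values $f(z,u,r_t)$ and $f(z',u,r_t)$ differ with probability at most $c_F\|z-z'\|/J(u)$. When they differ, their distance is $J(u)$. For $u=0$ they coincide. Since also $f(u,u,r)=u$, property 2 follows.

*Step 2: an invariant cone.* For a state $(u,z)$, write $J:=J(u)$, $e:=\|z-u\|$, and $v:=-g\nabla\ell(z)$. A subscript $+$ denotes the value at the next state, so $u_+=u+v$. Let

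$$\mathcal K:=\{(u,z):\ u\ge0,\ u\ne0,\ z\le2u,\ c_Fe\le J\}.$$

On $\mathcal K$, inequality (6) and the bound $\|\nabla\ell(z)\|\le\|z\|$ give

$$u_+\ge(1-2g/n)u,\qquad\|v\|\le g\big(\theta^{-1}+c_F^{-1}\big)J=o(1)J,\qquad\|u_+\|_1=O(J). \tag{14}$$

The last estimate uses $\|v\|_1\le\sqrt n\|v\|$ and $g\sqrt n=O(1)$.

For small $g$, both outcomes of (7) thus satisfy

$$z_+\le u\le2u_+,\qquad c_Fe_+\le c_F(J+\|v\|)\le(1-2g/n)J\le J_+.$$

Hence $\mathcal K$ is invariant. It contains the initial conditions in property 3, and on it a jump has probability exactly $c_Fe/J$.

On $\mathcal K$, define

$$W(u,z):=V(u+v)+\beta_1\|v\|+\beta_2e.$$

By (14), for small $g$,

$$W-\beta_2e\ge\frac{\|u\|_1}4=\frac J{4\theta},\qquad W=O(J)=O(\sqrt n\,\|u\|). \tag{15}$$

*Step 3: the outcome without a jump.* Here $z_+=u\ge0$ and $e_+=\|v\|$. By invariance, $u_++v_+\ge0$. Lemma 2(i), applied at $(u_+,z_+)$, gives

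$$W_+-W\ge\big(\beta_1-\beta_0-o(1)\big)\|v_+\|+\big(\beta_2-\beta_1-o(1)\big)\|v\|-\beta_2e. \tag{16}$$

Strong convexity also gives $\|v_+\|\ge gs\|u\|$.

*Step 4: the outcome with a jump.* Here $z_+=u-Ja$. Put $\tau:=gJ/\sqrt n$, so that $\tau\mathbf 1=-g\nabla\ell(-Ja)$. Each $\ell_i'$ is $1$-Lipschitz, and therefore

$$\|v_+-\tau\mathbf 1\|_1\le g\|u\|_1=o(1)J.$$

Moreover, $n\tau=(\Gamma+o(1))J$, and (14) gives $\|u_+\|_1/\tau=O(n)$. By Lemma 2(ii) and the Lipschitz property of $V$,

$$V(u_++v_+)-V(u_+)\ge\tau\big(n-O(\ln n)\big)-o(1)J=\big(\Gamma-o(1)\big)J.$$

Since $e_+\ge J-\|v\|$ and $\|v\|=o(1)J$, we conclude that

$$W_+-W\ge\big(\Gamma+\beta_2-o(1)\big)J-\beta_2e. \tag{17}$$

*Step 5: almost sure growth.* Fix $g$ small enough, and let $\chi$ be the indicator of a jump. By (13) and (15)–(17), there is $\nu>0$, independent of the state, such that

$$W_+\ge X-\beta_2e+\beta_3J\chi,\qquad X:=(1+\nu)W.$$

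The right-hand side is positive by (15). Conditionally on the current state,

$$
\begin{aligned}
\mathbb E\frac1{W_+}
&\overset{(a)}\le\frac1{X-\beta_2e}\Big(1-\frac{c_F\beta_3e}{X-\beta_2e+\beta_3J}\Big)\\
&\overset{(b)}\le\frac1{X-\beta_2e}\Big(1-\frac{c_F\beta_3e}{(1+4\theta\beta_3)X}\Big)
\overset{(c)}\le\frac1X.
\end{aligned}
$$

Step (a) inserts the jump probability $c_Fe/J$. Step (b) uses $J\le4\theta X$, and step (c) uses the last condition in (13).

Thus $\mathbb E[1/W_t]\le(1+\nu)^{-t}/W_0$. For $1<\lambda<1+\nu$, the series $\sum_t\lambda^t/W_t$ has finite expectation, so $W_t/\lambda^t\to\infty$ almost surely. The upper bound in (15) now gives property 3. ∎

### F. Proof of Proposition 1

We use the notation of Appendix B and write $|v|_T:=(\sum_{t<T}\mathbb E\|v_t\|^2)^{1/2}$, and similarly $|\varepsilon|_T$. Now $\mathbb E\bar\varepsilon_{t+1}^2\le c_F^2\mathbb E\varepsilon_t^2$, so these quantities are finite. By (10) and Minkowski's inequality,

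$$(1-c_F)|\varepsilon|_T\le\varepsilon_0+g|v|_T.$$

Smoothness gives

$$h\varphi(u_{t+1})\le h\varphi(u_t)+\langle w_t-v_t,v_t\rangle+\tfrac g2\|v_t\|^2.$$

We sum over $t$, take expectations, and apply the Cauchy–Schwarz inequality:

$$\Big(1-\frac g2-\frac g{1-c_F}\Big)|v|_T^2\le\frac g2\,d(u_0)^2+\frac{\varepsilon_0}{1-c_F}|v|_T.$$

The coefficient on the left is positive by hypothesis. Together with (8), this gives $\sum_{t\ge0}\mathbb EN_t^2\le K'N_0^2$ for a constant $K'$. Step 3 of Appendix B, applied to $N_t^2$, and Jensen's inequality yield (2). ∎
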